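# Sharp Energy Gaps for Community Detection with Linear Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a linear graph neural network (GNN) for community detection leads to a non-convex objective, the expectation of a ratio of two random quadratic forms. Chen, Li and Bruna bounded the *energy gap* between its local and global minima under an eigengap condition and three sixth-moment conditions, and asked what happens on stochastic block models. We prove a bound on the energy gap that needs none of these conditions, a multiplicative bound that needs no concentration, and a criterion for the local minimum to be unique. All three have optimal constants. In particular, whenever the earlier bound is informative, the gap is exactly zero. We then turn to sparse block models, where the earlier hypotheses always fail. For networks built on non-backtracking walks, at every fixed depth and positive signal-to-noise ratio, any point that is optimal within an exponentially small radius is globally optimal. We compute the limiting optimal loss and show that it has a transition at the Kesten–Stigum threshold.

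## 1 Introduction

Community detection asks for a partition of the nodes of a graph that explains its edges. Spectral methods and belief propagation solve it with operators derived from a model of the graph. A supervised alternative is to learn a combination of graph operators from labeled examples. Its success depends on whether local optimization finds a good combination.

Chen, Li and Bruna (2019) studied this question for linear GNNs with normalized output. Their Theorem 5.1 says that local minima are nearly global if the Gram matrix of the features concentrates, its inverse has six moments, and a mean-field matrix has an eigengap. It leaves open whether suboptimal local minima exist under these conditions, whether the conditions are needed, and what happens on the stochastic block model (SBM).

In this work, we address these questions through an exact formula. On any two-dimensional space of parameters, the loss of a single graph is, up to a constant, the imaginary part of a rational function with one pole. Comparing local and global minima then reduces to partial fraction identities, which we apply graph by graph before averaging.

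**Summary of main contributions:**

- We bound the energy gap for an arbitrary graph distribution, additively and multiplicatively, with no eigengap and with optimal constants.
- We give a criterion, again with an optimal constant, for the local minimum to be unique. It holds throughout the range where the earlier bound is informative.
- On sparse SBMs we prove landscape guarantees at every signal-to-noise ratio, with no concentration hypothesis.
- For non-backtracking features, we compute the limiting optimal loss and relate it to the detection threshold.

## 2 Problem setup

We use the reparametrized linear GNN of Chen et al. (2019). Let $O_1,\dots,O_M$, with $M\ge2$, be products of graph operators such as the identity $I$, the degree matrix $D$ and the adjacency matrix $A$. For an input $w\in\mathbb R^n$, let $U$ be the matrix with columns $O_jw$. The network outputs $U\beta/\|U\beta\|$, which is compared with the normalized label vector $y$. Until Section 5, $(U,y)$ may be any random pair with $\|y\|\le1$.

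Set $X=U^\top U$ and $Y=U^\top yy^\top U$. For $\beta\ne0$, with the convention $0/0=0$, define

$$f(\beta)=\frac{\beta^\top Y\beta}{\beta^\top X\beta},\qquad F(\beta)=\mathbb E f(\beta),\qquad L(\beta)=1-F(\beta).$$

Here $L$ is the population loss. We write $F^*=\sup F$ and $\operatorname{gap}(\beta)=L(\beta)-\inf L=F^*-F(\beta)$.

Fix a deterministic matrix $S\succ0$, for instance $S=\mathbb EX$. Put $\hat X=S^{-1/2}XS^{-1/2}$ and $\hat Y=S^{-1/2}YS^{-1/2}$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_M$. Our bounds involve the random variables

$$\rho=\max_\beta f(\beta)\in[0,1],\qquad \chi=\lambda_1(\hat X)/\lambda_M(\hat X),$$

where $\chi=\infty$ if $X$ is singular. With $0\cdot\infty=0$, let

$$\sigma=\mathbb E[\rho(\chi-1)],\qquad W=\mathbb E\big[\hat Y/\lambda_1(\hat X)\big],\qquad g=\lambda_1(W)-\lambda_2(W).$$

The loss depends only on the line through $\beta$. We measure angles between lines in the inner product given by $S$. For $0<r<\pi/2$, we call $\beta$ an *$r$-local minimum* if no line within angle $r$ has smaller loss. Every local minimum is $r$-local for some $r$.

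## 3 Related works

The closest result, and the strongest we know for this loss, is Theorem 5.1 of Chen et al. (2019). We recall it in the form established in their appendix. Take $S=\mathbb EX$ and $\eta^{-1}=\lambda_1(\mathbb E\hat Y)-\lambda_2(\mathbb E\hat Y)$. Let $\mu,\nu,\delta$ be the $L^6$ norms of $\|\hat Y\|$, $\|\hat X^{-1}\|$ and $\|\hat X-I\|$. If all four quantities are finite and $\eta\mu\nu\delta<1$, every local minimum satisfies

$$\operatorname{gap}(\beta)\le\epsilon F^*,\qquad \epsilon=\frac{2\eta\mu\nu\delta\,(2+C(\delta,\nu))}{1-\eta\mu\nu\delta},\tag{1}$$

with an explicit $C(\delta,\nu)\ge9+19\nu$. We take from that paper the whitening by $S$ and the comparison with a single quadratic form.

Mei et al. (2018) show that landscapes with close gradients and Hessians have corresponding critical points, and Li et al. (2021) develop this for eigenvector problems. That approach can give uniqueness under a sufficiently small perturbation, but it needs an eigengap and does not identify the optimal constant. Zhang (2013) and Zhang and Chang (2021) study optimality conditions for sums of Rayleigh quotients. Xu et al. (2021) and Patel et al. (2025) prove convergence of linear GNN training for the unnormalized square loss, which is convex in $\beta$.

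Krzakala et al. (2013) introduced the non-backtracking operator to community detection. Our computation on trees uses the martingale of Kesten and Stigum (1966). Related second-moment calculations with side information appear in Cai et al. (2017) and Baranwal (2026), who analyze prescribed message-passing rules rather than a training landscape.

## 4 Loss landscape under an arbitrary graph distribution

**Theorem 4.1.** *For every distribution of $(U,y)$ and every $S\succ0$, the following hold.*

*(a) Every $r$-local minimum satisfies*

$$\operatorname{gap}(\beta)\le\sigma_r:=\mathbb E\big[\rho\min\{\chi-1,\ \sin^{-2}r\}\big].$$

*In particular, every local minimum satisfies $\operatorname{gap}(\beta)\le\sigma$.*

*(b) If $\chi\le\kappa$ almost surely for a constant $\kappa$, every local minimum satisfies $F(\beta)\ge F^*/\kappa^2$.*

*(c) If $g>2\sigma$, then $L$ has exactly one local minimum up to scaling, and it is global. Through every other point there is a great circle along which $L$ has nonzero first derivative or negative second derivative.*

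*(d) Even for $M=2$ and $S=\mathbb EX$, none of the following constants can be lowered: the factor $1$ in front of $\sigma$ in (a), the factor $\kappa^2$ in (b) for any $\kappa>1$, and the factor $2$ in (c).*

In terms of the quantities in (1), this gives the following.

**Corollary 4.2.** *Suppose $\mu,\nu,\delta$ are finite. Every local minimum has $\operatorname{gap}(\beta)\le2\mu\nu^2\delta$, whatever the eigengap. If $\eta\mu\nu\delta(2+4\nu)<1$, the local minimum is unique up to scaling and its gap is zero. This condition holds whenever (1) applies with $\epsilon<1$.*

Since $\operatorname{gap}\le F^*$ always, (1) is informative only when $\epsilon<1$. Under the hypotheses of Corollary 5.2 of Chen et al., where the gap was shown to tend to zero, it therefore equals zero for all large $n$.

Random graphs can have singular $X$ on a rare event, so we also need a version of (c) that tolerates this. For an event $\Omega$, let $F_\Omega,\sigma_\Omega,W_\Omega,g_\Omega$ be the quantities associated with the pair $(U,y\mathbf 1_\Omega)$.

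**Proposition 4.3.** *If $g_\Omega>3\sigma_\Omega+2\,\mathbb P(\Omega^c)/\sin^2(r/2)$, every $r$-local minimum of $L$ is a global minimum.*

The proofs are in Appendices A and B. Along a great circle, values and derivatives of $F$ are averages of rational functions of one random point $z$ in the upper half-plane, and $z=i$ when $X$ is proportional to $S$. We combine the optimality conditions so that the resulting rational function is divisible by $1+z^2$, whose modulus is at most $\chi-1$.

## 5 Loss landscape on stochastic block models

Let the labels $\xi_i\in\{\pm1\}$ be independent and uniform, and let $y=\xi/\sqrt n$. Given the labels, edges appear independently with probability $a/n$ within communities and $b/n$ across them. Here $a,b\ge0$ are fixed and $d=(a+b)/2>0$. The signal-to-noise ratio is

$$s=\frac{(a-b)^2}{2(a+b)}.$$

Each node also has an attribute $x_i\in\{\pm1\}$. Given the labels, attributes are independent of each other and of the edges, with mean $\varepsilon\xi_i$ for a fixed $\varepsilon\in[0,1)$. The case $\varepsilon=0$ is a random input with no side information. We take $S=\mathbb EX$.

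The bound (1) never applies to this model. The empty graph has positive probability, and on it every $O_jw$ is a multiple of $w$. Hence $\nu=\infty$.

### 5.1 General local operators

Write $\psi_i^\top$ for row $i$ of $U$. We assume:

- **(L)** $\psi_i$ is a fixed function of the rooted, attributed ball of a fixed radius around $i$, and is bounded by a polynomial in the size of that ball.
- **(T)** The values of this function on finite rooted attributed trees span $\mathbb R^M$.

Condition (L) holds for every fixed product of the operators of Chen et al., including the line graph operators, applied to $x$ or to the degrees.

For products of $I,D,A$, condition (T) follows from their standing assumption $\mathbb EX\succ0$. Indeed, such features are unchanged when the graph is replaced by a sufficiently deep truncation of its universal cover. A combination that vanishes on trees therefore vanishes on all graphs. For power graph adjacency matrices, (T) is an additional restriction: it excludes combinations that only detect short cycles.

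**Theorem 5.1.** *Assume (L) and (T). There are $\gamma,C>0$, independent of $n$, such that the following hold for all large $n$ with $r=e^{-\gamma n}$.*

*(a) Every $r$-local minimum has $\operatorname{gap}(\beta)\le Cn^{-1/2}(F^*+1/n)$.*

*(b) If $\varepsilon>0$ and $x$ is a column of $U$, every $r$-local minimum is global.*

*(c) Stabilize the normalization by replacing $\beta^\top X\beta$ with $\beta^\top X\beta+\tau\|\beta\|^2$, for any $\tau\in[e^{-\gamma n},1]$. Then (a) holds for every local minimum of the resulting loss. Under the hypothesis of (b), this local minimum is unique up to scaling.*

### 5.2 Non-backtracking features and the Kesten–Stigum threshold

Let $A^{(k)}_{ij}$ count the non-backtracking walks of length $k$ from $i$ to $j$. Fix a depth $K\ge1$, and let $U$ have columns $d^{-k/2}A^{(k)}x$ for $0\le k\le K$. These features arise from linear propagation on the line graph.

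Let $H$ be the $(K+1)\times(K+1)$ matrix with $1$ on the diagonal, $-\vartheta$ on the subdiagonal and $0$ elsewhere, where $\vartheta=(a-b)/(2\sqrt d)$. Note that $\vartheta^2=s$. Put $\Gamma=(H^\top H)^{-1}$.

**Theorem 5.2.** *Suppose $\varepsilon>0$ or $s>0$. For some $\gamma>0$ and all large $n$, every $e^{-\gamma n}$-local minimum is global, and the stabilized loss of Theorem 5.1(c) has a unique local minimum up to scaling. Moreover:*

*(a) If $\varepsilon>0$, put $t=\varepsilon^2/(1-\varepsilon^2)$. As $n\to\infty$, the optimal loss tends to $\ell_K$, where*

$$\ell_{-1}=1,\qquad \ell_k=\frac1{1+t+s(1-\ell_{k-1})}.$$

*Consequently, $\lim_{\varepsilon\to0}\lim_{K\to\infty}\ell_K=1/\max\{1,s\}$.*

*(b) If $\varepsilon=0$, then $nF^*\to\lambda_1(\Gamma)$ and $n/\eta\to\lambda_1(\Gamma)-\lambda_2(\Gamma)>0$. The first limit is bounded in $K$ if and only if $s<1$. As $K\to\infty$, the second tends to $0$ if $s<1$ and to $\infty$ if $s>1$.*

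Thus the landscape is benign on both sides of the Kesten–Stigum threshold $s=1$. What changes at the threshold is the value of the optimum: above it, and only above it, depth turns vanishing side information into a correlation bounded away from zero.

## 6 Conclusions

We have obtained optimal bounds on the energy gap of linear GNNs, shown that the gap vanishes wherever the earlier bound was informative, and described the landscape on sparse SBMs.

Some limits should be kept in mind. Like (1), our results concern the coefficients $\beta$ and not the layer weights. The SBM results are for fixed depth and, without stabilization, do not exclude local minima of radius below $e^{-\gamma n}$. The optimality of the constants refers to general distributions of $(U,y)$. A natural next step is depth growing with $n$, where the Gram matrix need not concentrate.

## A Proof of Theorem 4.1

After the change of variable $\beta\mapsto S^{1/2}\beta$, we may assume $S=I$. Fix orthonormal vectors $\beta,u$. Every line in their span other than $\mathbb R\beta$ is spanned by $c\beta+u$ for a unique $c\in\mathbb R$. Its angle $\theta$ with $\beta$ satisfies $\sin^2\theta=1/(1+c^2)$. Write

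$$\Phi(c)=F(c\beta+u)-F(\beta).$$

**Lemma A.1.** *On the event $X\succ0$ there are complex random variables $\alpha,z$, with $|\alpha|^2\le\rho$ and $h:=\operatorname{Im}z>0$, such that for all real $c$,*

$$f(\beta)=(\operatorname{Re}\alpha)^2,\qquad f(c\beta+u)-f(\beta)=h\operatorname{Im}\frac{\alpha^2}{z+c},\tag{2}$$

$$\chi^{-1/2}\le h\le|z|\le\chi^{1/2},\qquad \frac{h(1+c^2)}{|z+c|^2}\le\sqrt\chi,\qquad |1+z^2|\le\frac{h(\chi-1)}{\sqrt\chi}\le\chi-1.\tag{3}$$

*Proof of Lemma A.1.* Identify the plane spanned by $U\beta$ and $Uu$ isometrically with $\mathbb C$, so that $U\beta$ is a positive real and $z=Uu/U\beta$ has positive imaginary part. Let $\alpha$ be the orthogonal projection of $y$ onto this plane. Then $f(\beta)=(\operatorname{Re}\alpha)^2$, and $|\alpha|^2$ is the maximum of $f$ on the span of $\beta,u$. For $\zeta=z+c$,

$$f(c\beta+u)=\frac{(\operatorname{Re}\alpha\bar\zeta)^2}{|\zeta|^2}=\frac{|\alpha|^2}2+\frac12\operatorname{Re}\Big(\alpha^2\frac{\bar\zeta}\zeta\Big).$$

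Substituting $\bar\zeta/\zeta=1-2ih/\zeta$ gives (2).

The quadratic form $(v_1,v_2)\mapsto|v_1+zv_2|^2/h$ has determinant $1$ and is proportional to the restriction of $X$. Its eigenvalues therefore lie in $[\chi^{-1/2},\chi^{1/2}]$. Evaluating it at $(1,0)$, $(0,1)$ and $(c,1)$ gives the first two claims in (3). The difference of its eigenvalues is

$$\sqrt{(1+|z|^2)^2/h^2-4}=|1+z^2|/h,$$

which gives the third. ∎

### A.1 The additive bound

For real $c$ we have

$$\frac{1+c^2}{z+c}=c-z+\frac{1+z^2}{z+c},\qquad \Big|\frac h{z+c}+\frac i2\Big|=\frac12.$$

The second identity shows that any two values of $h/(z+c)$ are at distance at most $1$. Hence, when $X\succ0$, Lemma A.1 gives

$$Q(c):=(1+c^2)\big(f(c\beta+u)-f(\beta)\big)=h\operatorname{Im}\big(\alpha^2(c-z)\big)+e(c),\tag{4}$$

where $|e(c)-e(c')|\le\rho(\chi-1)$ for all $c,c'$.

Let $k=\cot r$ and $|c|<k$. Set $t_\pm=(k\pm c)/(2k)$ and

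$$\Delta=Q(c)-t_+Q(k)-t_-Q(-k).$$

The weights $t_\pm$ are positive, sum to $1$, and satisfy $t_+k-t_-k=c$. So the affine part of (4) cancels, and $\Delta\le\rho(\chi-1)$ when $X\succ0$. For any $X$, the bounds $0\le f\le\rho$ give

$$\Delta\le(1+c^2)(\rho-f(\beta))+(1+k^2)f(\beta)\le\rho/\sin^2r.$$

If $\beta$ is an $r$-local minimum, then $\mathbb EQ(\pm k)\le0$, and so $\mathbb EQ(c)\le\mathbb E\Delta\le\sigma_r$. Since $u$ was arbitrary, every $v$ at angle $\theta>r$ from $\beta$ satisfies

$$F(v)-F(\beta)\le\sigma_r\sin^2\theta.\tag{5}$$

For $\theta\le r$, (5) holds by definition. This proves (a).

### A.2 The multiplicative bound

In A.2 and A.3 we have $\sigma<\infty$. Almost surely, then, either $X\succ0$ or $f\equiv0$. Thus $F$ is continuous on the sphere and attains its maximum. Define the real-linear functional

$$\Lambda(R)=\mathbb E\big[h\operatorname{Im}(\alpha^2R(z));\ X\succ0\big].$$

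For $R=1$, $R=z$ and $R=(z+c)^{-j}$ with $j=1,2,3$, the integrand is bounded by the integrable variable $\rho\chi$, by (3). Dominated convergence gives

$$\Phi(c)=\Lambda\big((z+c)^{-1}\big),\quad\Phi'(c)=-\Lambda\big((z+c)^{-2}\big),\quad\Phi''(c)=2\Lambda\big((z+c)^{-3}\big).\tag{6}$$

Since $h|z/(z+c)|\le\sqrt\chi$, it also gives

$$c\Phi(c)=\Lambda(1)-\Lambda\big(z/(z+c)\big)\to\Lambda(1)\quad\text{as }c\to\pm\infty.$$

If $\beta$ is a local minimum of $L$, then $\Phi(c)\le0$ for large $|c|$, and therefore

$$\Lambda(1)=0.\tag{7}$$

Now let $\beta$ be a local minimum and assume $\chi\le\kappa$. The case $\kappa=1$ follows from (a), so take $\kappa>1$. As $z$ is bounded, (7) gives $c^2\Phi(c)\to-\Lambda(z)$. Hence $\Lambda(z)\ge0$.

The trace of the form in Lemma A.1 satisfies $(1+|z|^2)/h\le\kappa^{1/2}+\kappa^{-1/2}$. For fixed $c$, this says that $\zeta=z+c$ lies in the disc with center $\omega=c+\frac i2(\kappa^{1/2}+\kappa^{-1/2})$ and radius $\frac12(\kappa^{1/2}-\kappa^{-1/2})$. Write this radius as $T|\omega|$, so that $0<T\le(\kappa-1)/(\kappa+1)$. Put $\zeta_0=(1-T)\omega$. Then

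$$|\zeta-\zeta_0|^2\le T(|\zeta|^2-|\zeta_0|^2),\qquad|\zeta-\bar\zeta_0|\le2|\omega|.\tag{8}$$

The first inequality is a rearrangement of $|\zeta-\omega|^2\le T^2|\omega|^2$, and the second is the triangle inequality. Consider

$$R=\frac1\zeta+\frac{\zeta-2\operatorname{Re}\zeta_0}{|\zeta_0|^2}=\frac{(\zeta-\zeta_0)(\zeta-\bar\zeta_0)}{|\zeta_0|^2\,\zeta}.$$

By (6), (7) and $\Lambda(z)\ge0$, we have $\Phi(c)\le\Lambda(R)$.

If $\zeta=\zeta_0$, then $R=0$. Otherwise, (8) shows that

$$\operatorname{Im}R=\frac{h(|\zeta|^2-|\zeta_0|^2)}{|\zeta|^2|\zeta_0|^2}>0.$$

Write $\alpha=p+iq$, so that $\operatorname{Im}(\alpha^2R)=(p^2-q^2)\operatorname{Im}R+2pq\operatorname{Re}R$. Maximizing over $q$ and using (8),

$$h\operatorname{Im}(\alpha^2R)\le p^2\frac{h|R|^2}{\operatorname{Im}R}=p^2\,\frac{|\zeta-\zeta_0|^2}{|\zeta|^2-|\zeta_0|^2}\,\frac{|\zeta-\bar\zeta_0|^2}{|\zeta_0|^2}\le\frac{4T\,p^2}{(1-T)^2}\le(\kappa^2-1)p^2.$$

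Since $p^2=f(\beta)$, taking expectations gives $\Phi(c)\le(\kappa^2-1)F(\beta)$. As $u$ and $c$ were arbitrary, this proves (b).

### A.3 Uniqueness

Let $\beta$ now be a global minimum of $L$, so that (7) holds for every $u$. We bound $\Phi(0)=F(u)-F(\beta)$ from above and from below.

**Lemma A.2.** *We have $\lambda_1(W)\le F^*\le\lambda_1(W)+\sigma$, and $\Phi(0)\le\sigma-g$ for every unit $u\perp\beta$.*

*Proof of Lemma A.2.* For unit $v$, put $f_0(v)=v^\top Yv/\lambda_1(X)$. Then $f_0\le f\le\chi f_0$, $f_0\le\rho$ and $\mathbb Ef_0(v)=v^\top Wv$. This gives the first claim.

Because $Y$ has rank at most one, $f_0(\beta)+f_0(u)\le\max f_0\le\rho$. Hence

$$f(\beta)+f(u)\le f_0(\beta)+f_0(u)+\rho(\chi-1).$$

Taking expectations gives $F(\beta)+F(u)\le\lambda_1(W)+\lambda_2(W)+\sigma$. Now subtract $2F(\beta)\ge2\lambda_1(W)$. ∎

**Lemma A.3.** *If $\Phi'(c)=0$ and $\Phi''(c)\le0$ for some real $c$, then $\Phi(0)\ge-\sigma$.*

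*Proof of Lemma A.3.* Replacing $u$ by $-u$ if necessary, assume $c\ge0$. We construct $R=(1+z^2)P$ with $\Lambda(R)\le\Phi(0)$ and $|P|\le\sqrt\chi/h^2$. This suffices, because (3) then gives $h|R|\le\chi-1$ and so $\Lambda(R)\ge-\sigma$.

For $0\le c\le1$, use the identity

$$R:=\frac1z+\frac{c^3-3c}{(z+c)^2}+\frac{1-c^4}{(z+c)^3}=(1+z^2)\left[\frac{1-c^2}{(z+c)^3}+\frac{c^2}{z(z+c)^2}\right].$$

By (6), $\Lambda(R)=\Phi(0)+\frac12(1-c^4)\Phi''(c)\le\Phi(0)$. Since $|z|,|z+c|\ge h$, the bracket has modulus at most $h^{-3}\le\sqrt\chi/h^2$.

For $c>1$, use

$$R:=\frac1z+\frac{c^2-1}{2c}-\frac{(1+c^2)^2}{2c(z+c)^2}=(1+z^2)\left[\frac{c^2-1}{2c\,z(z+c)}+\frac{1+c^2}{2z(z+c)^2}\right].$$

By (6) and (7), $\Lambda(R)=\Phi(0)$. We have $|z||z+c|\ge|\operatorname{Im}(\bar z(z+c))|=ch$. So the first term in the bracket has modulus at most $1/(2h)\le\sqrt\chi/(2h^2)$. By (3) and $|z|\ge h$, the second also has modulus at most $\sqrt\chi/(2h^2)$. ∎

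If $g>2\sigma$, Lemma A.2 gives $\Phi(0)<-\sigma$ for every $u$. By Lemma A.3, every line other than $\mathbb R\beta$ has $\Phi'(c)\ne0$ or $\Phi''(c)>0$. Since $c$ is a smooth coordinate on the great circle, this proves (c).

### A.4 Optimality of the constants

Let $\kappa>1$, $\kappa'\in\{1,\kappa\}$, $p=\kappa^{-2}$ and $p<q<p\kappa\kappa'$. Let $(X,Y)$ be uniform on the three pairs

$$\big(\operatorname{diag}(1,\kappa),\operatorname{diag}(p,0)\big),\quad\big(\operatorname{diag}(\kappa',1),\operatorname{diag}(0,q)\big),\quad\big(\operatorname{diag}(\kappa,\kappa'),0\big).$$

Each is realized by a unit vector $y\in\mathbb R^3$, with $U$ equal to $X^{1/2}$ followed by a zero row. The matrix $S=\mathbb EX$ is a multiple of $I$, so $\chi\le\kappa$. Moreover,

$$3F(1,v)=\frac p{1+\kappa v^2}+\frac{qv^2}{\kappa'+v^2}=p-\Big(p\kappa-\frac q{\kappa'}\Big)v^2+O(v^4).$$

Thus $(1,0)$ is a local minimum of $L$ with $F=p/3$. It is not global, because $F(0,1)=q/3$.

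For $\kappa'=\kappa$ and $q\uparrow p\kappa^2$, the ratio $q/p$ tends to $\kappa^2$. So (b) is optimal.

For $\kappa'=1$, we have $3\sigma=p(\kappa-1)$ and $3W=\operatorname{diag}(p/\kappa,q)$. As $q\uparrow p\kappa$, we get $(q-p)/3\to\sigma$, so (a) is optimal. In the same limit, $g/\sigma\to1+1/\kappa$, which tends to $2$ as $\kappa\downarrow1$. So (c) is optimal. ∎

## B Proofs of Corollary 4.2 and Proposition 4.3

*Proof of Corollary 4.2.* Pointwise,

$$\rho\le\|\hat Y\|\|\hat X^{-1}\|,\quad\chi-1\le2\|\hat X-I\|\|\hat X^{-1}\|,\quad\big|\lambda_1(\hat X)^{-1}-1\big|\le\|\hat X-I\|\|\hat X^{-1}\|.\tag{9}$$

Hölder's inequality gives $\sigma\le2\mu\nu^2\delta$ and $\|W-\mathbb E\hat Y\|\le\mu\nu\delta$. By Weyl's inequality, $g\ge\eta^{-1}-2\mu\nu\delta$. The first two claims now follow from Theorem 4.1(a) and (c). The last follows from $\epsilon\ge\eta\mu\nu\delta(22+38\nu)$. ∎

*Proof of Proposition 4.3.* Put $\pi_0=\mathbb P(\Omega^c)$, so that $F_\Omega\le F\le F_\Omega+\pi_0$. The hypothesis implies $\sigma_\Omega<\infty$. Let $\beta^*$ maximize $F_\Omega$. Applying (4), (7) and Lemma A.2 to $F_\Omega$ at $\beta^*$ gives

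$$(1+c^2)\Phi(c)\le\Phi(0)+\sigma_\Omega\le2\sigma_\Omega-g_\Omega.$$

Hence every $v$ at angle $\theta\ge r/2$ from $\beta^*$ satisfies

$$F(\beta^*)-F(v)\ge(g_\Omega-2\sigma_\Omega)\sin^2\theta-\pi_0>\Big(\sigma_\Omega+\frac{\pi_0}{\sin^2(r/2)}\Big)\sin^2\theta\ge\sigma_{r/2}\sin^2\theta.\tag{10}$$

Let $\beta$ be an $r$-local minimum of $L$. It is also $(r/2)$-local, so (5) and (10) force it to lie within angle $r/2$ of $\beta^*$. In particular, $F(\beta)\ge F(\beta^*)$.

Any $v$ within $r/2$ of $\beta^*$ is within $r$ of $\beta$, so $F(v)\le F(\beta)$. Any other $v$ has $F(v)<F(\beta^*)\le F(\beta)$ by (10). ∎

## C Proof of Theorem 5.1

Constants below depend only on $a,b,\varepsilon$ and the feature map. Let $\mathcal T$ be the Galton–Watson tree whose root $o$ has a uniform label, and in which each node has independent $\operatorname{Poisson}(a/2)$ and $\operatorname{Poisson}(b/2)$ numbers of children with the same and the opposite label. Attributes are assigned as in Section 5. For each fixed radius, the labeled ball around a given SBM node converges in total variation to the ball around $o$ (Mossel et al., 2015).

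We first control fluctuations by a standard resampling argument.

**Lemma C.1.** *Let $\varphi_i$ be a real function as in (L) that may also depend on the labels in the ball, and let $Z=\sum_i\varphi_i$. Then $\mathbb EZ/n\to\mathbb E_{\mathcal T}\varphi_o$ and $\|Z-\mathbb EZ\|_{L^4}\le C\sqrt n$.*

*Proof of Lemma C.1.* Put $\bar a=\max\{a,b\}$. In a graph with independent edges of probability at most $2\bar a/n$, the size of a ball of fixed radius is dominated by finitely many generations of a $\operatorname{Binomial}(n,2\bar a/n)$ branching process. All its moments are therefore bounded in $n$. This gives uniform integrability and the first claim.

Generate the edges from independent uniform variables $\omega_{ij}$, and form the independent blocks $(\xi_i,x_i,(\omega_{ij})_{j<i})$. Let $Z^{(i)}$ be the value of $Z$ after block $i$ is resampled. Only the label and attribute of $i$, and edges at $i$, can change.

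Both graphs lie in the graph that contains an edge whenever either version of its uniform variable is at most $\bar a/n$. Let $k_0$ be the radius of $\varphi$. Only summands within distance $k_0$ of $i$ in this larger graph can change. So $|Z-Z^{(i)}|$ is bounded by a polynomial in the size of its $2k_0$-ball around $i$, and $\|Z-Z^{(i)}\|_{L^4}\le C$.

The Doob martingale increments $D_i$ of $Z$ are conditional expectations of $Z-Z^{(i)}$. Burkholder's (1973) inequality and the triangle inequality give

$$\|Z-\mathbb EZ\|_{L^4}^2\le C\Big\|\sum_iD_i^2\Big\|_{L^2}\le C\sum_i\|D_i\|_{L^4}^2\le Cn.\qquad∎$$

Next, we show that small tree components keep $X$ away from singular matrices.

**Lemma C.2.** *There are $c_0,c_1>0$ such that, for large $n$, the event $\Omega=\{X\succeq c_0nI\}$ has probability at least $1-e^{-c_1n}$.*

*Proof of Lemma C.2.* By (T), choose rooted attributed trees $T_1,\dots,T_M$ whose root features $\psi(T_j)$ are linearly independent. Let $N_j$ count the connected components isomorphic to $T_j$ as attributed graphs. Then $X\succeq\sum_jN_j\psi(T_j)\psi(T_j)^\top$. It suffices to show that each $N_j$ is at least a constant times $n$, except with exponentially small probability.

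Condition on labels and attributes. Except with exponentially small probability, each of the four label–attribute classes has at least $(1-\varepsilon)n/5$ nodes. Label $T_j$ so that each of its edges has probability $\bar a/n$, using constant labels if $a\ge b$ and a proper two-coloring otherwise.

If $T_j$ has $k$ nodes, it has at least a constant times $n^k$ placements with these labels and attributes. Each is a component with probability at least $(\bar a/n)^{k-1}(1-\bar a/n)^{kn}$, and each component is counted at most $k!$ times. The conditional mean of $N_j$ is therefore at least $c_2n$ for some $c_2>0$.

Changing one edge changes $N_j$ by at most $2$. So its edge-exposure martingale has increments bounded by $2$ and total conditional variance at most $2\bar an$. Freedman's (1975) inequality bounds the probability of a downward deviation $\lambda$ by $\exp(-\lambda^2/(4\bar an+4\lambda/3))$. Take $\lambda=c_2n/2$. ∎

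We can now prove the theorem. By the two lemmas,

$$S/n\to\Sigma:=\mathbb E_{\mathcal T}\psi_o\psi_o^\top\succ0.$$

Moreover, $\|\hat X-I\|$ has $L^2$ norm $O(n^{-1/2})$, and $\|\hat X^{-1}\|\le C$ on $\Omega$.

Let $V=\sum_i\xi_i\psi_i$, so that $Y=VV^\top/n$. Put $\bar\lambda=\lambda_1(\mathbb E\hat Y)$. Since $\mathbb EVV^\top\succeq(\mathbb EV)(\mathbb EV)^\top$, we have $\|\mathbb EV\|^2\le Cn^2\bar\lambda$. Lemma C.1 then gives

$$\big(\mathbb E\|\hat Y\|^2\big)^{1/2}\le Cn^{-2}\big(\|\mathbb EV\|^2+n\big)\le C(\bar\lambda+1/n).$$

Apply (9) on $\Omega$ and the Cauchy–Schwarz inequality, which also bounds $\mathbb E[\|\hat Y\|;\Omega^c]$. We obtain

$$\sigma_\Omega+\|W_\Omega-\mathbb E\hat Y\|\le Cn^{-1/2}(\bar\lambda+1/n).\tag{11}$$

By Lemma A.2 applied to $F_\Omega$, and $0\le F-F_\Omega\le e^{-c_1n}$,

$$|F^*-\bar\lambda|\le Cn^{-1/2}(\bar\lambda+1/n).\tag{12}$$

Choose $\gamma=c_1/3$, so that $\mathbb P(\Omega^c)/\sin^2(r/2)$ is exponentially small.

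**(a)** Theorem 4.1(a) bounds the gap by $\sigma_\Omega+\mathbb P(\Omega^c)/\sin^2r$. The claim follows from (11), since (12) gives $\bar\lambda+1/n\le2(F^*+1/n)$ for large $n$.

**(b)** By (11) and Weyl's inequality, Proposition 4.3 applies for large $n$ whenever

$$\liminf_{n\to\infty}\frac{\lambda_1(\mathbb E\hat Y)-\lambda_2(\mathbb E\hat Y)}{\bar\lambda+1/n}>0.\tag{13}$$

Lemma C.1 gives $V/n\to m:=\mathbb E_{\mathcal T}\xi_o\psi_o$ in $L^2$. Hence

$$\mathbb E\hat Y\to\Sigma^{-1/2}mm^\top\Sigma^{-1/2}.\tag{14}$$

Under the hypothesis of (b), one coordinate of $m$ equals $\varepsilon>0$. The limit has rank one, and (13) holds.

**(c)** The stabilized loss is obtained by appending the rows $\sqrt\tau I$ to $U$ and zeros to $y$. Keep $S$ and $\Omega$ unchanged. Then $Y$ is unchanged and $\hat X$ increases by $O(1/n)$, so (11) and (12) still hold.

By (L), we now have $\chi\le n^Ce^{\gamma n}$ on every graph. Also $\|\hat Y\|/\lambda_1(\hat X)\le1$. Hence $\sigma-\sigma_\Omega$ and $\|W-W_\Omega\|$ are exponentially small, and (11) holds for $\sigma$ and $W$ themselves. Theorem 4.1(a) gives the gap bound, and Theorem 4.1(c) gives uniqueness whenever (13) holds. ∎

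## D Proof of Theorem 5.2

Condition (L) is clear. Paths of lengths $0,\dots,K$, rooted at an endpoint, give a triangular family of feature vectors with nonzero diagonal, so (T) holds. By Appendix C, the landscape claims follow once (13) is verified.

Index coordinates by $0,\dots,K$. On $\mathcal T$, put

$$Z_k=d^{-k/2}\sum_{\operatorname{dist}(o,v)=k}\xi_o\xi_v.$$

Given the first $k-1$ generations, $Z_k$ has mean $\vartheta Z_{k-1}$. Its conditional variance is $d^{1-k}$ times the size of generation $k-1$, and so has expectation $1$. Thus $Z_0=1$ and the differences $Z_k-\vartheta Z_{k-1}$ are orthonormal in $L^2$. These are the coordinates of $HZ$, so

$$\mathbb EZ=H^{-1}e_0,\qquad\mathbb EZZ^\top=\Gamma.$$

Given the labeled tree, the attributes are independent with means $\varepsilon\xi_v$ and variance $1-\varepsilon^2$. Therefore

$$m=\varepsilon H^{-1}e_0,\qquad\Sigma=(1-\varepsilon^2)I+\varepsilon^2\Gamma.$$

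**The case $\varepsilon>0$.** Condition (13) was verified in Appendix C. By (12) and (14),

$$F^*\to m^\top\Sigma^{-1}m=t\,e_0^\top(HH^\top+tI)^{-1}e_0=:t/E_K.$$

The matrix $HH^\top+tI$ is tridiagonal, with diagonal $(1+t,1+t+s,\dots,1+t+s)$ and off-diagonal entries $-\vartheta$. Deleting its first row and column leaves the corresponding matrix for depth $K-1$, with $s$ added to the first diagonal entry. Taking Schur complements gives

$$E_0=1+t,\qquad E_k=1+t-\frac s{s+E_{k-1}}.$$

Substituting $\ell_k=1-t/E_k$ yields the stated recursion. The recursion map is nondecreasing on $[0,1]$ and $\ell_0<\ell_{-1}$. So $\ell_k$ converges to its only fixed point in $[0,1]$,

$$\ell_\infty=\frac2{1+s+t+\sqrt{(1+s+t)^2-4s}}.$$

As $t\to0$, this tends to $1/\max\{1,s\}$.

**The case $\varepsilon=0$ and $s>0$.** Now $\Sigma=I$, and $x$ is independent of the labeled graph. Since $A^{(k)}$ is symmetric, $V_k=d^{-k/2}\langle A^{(k)}\xi,x\rangle$. Averaging over $x$ and applying Lemma C.1,

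$$\frac1n\mathbb EV_jV_k=\frac{d^{-(j+k)/2}}n\,\mathbb E\langle A^{(j)}\xi,A^{(k)}\xi\rangle\to\Gamma_{jk}.$$

Hence $n\,\mathbb E\hat Y\to\Gamma$. The matrix $\Gamma^{-1}=H^\top H$ is symmetric and tridiagonal with nonzero off-diagonal entries. Each eigenvector is determined by its first coordinate, so all eigenvalues are simple. This proves (13) and, with (12), both limits in (b).

It remains to let $K\to\infty$. The entries on the $k$th subdiagonal of $H^{-1}$ equal $\vartheta^k$, so

$$\sum_{k=0}^Ks^k\le\lambda_1(\Gamma)=\|H^{-1}\|^2\le\Big(\sum_{k=0}^Ks^{k/2}\Big)^2.$$

Thus $\lambda_1(\Gamma)$ is bounded in $K$ exactly when $s<1$.

Finally, $H^\top H=J-s\,e_Ke_K^\top$, where $J$ is the tridiagonal Toeplitz matrix with eigenvalues

$$1+s-2\sqrt s\cos\frac{j\pi}{K+2},\qquad1\le j\le K+1.$$

If $s<1$, then $(1-\sqrt s)^2I\preceq H^\top H\preceq J$. So $\lambda_1(\Gamma)$ and $\lambda_2(\Gamma)$ both tend to $(1-\sqrt s)^{-2}$, and their difference tends to $0$. If $s>1$, eigenvalue interlacing gives $\lambda_2(\Gamma)\le(\sqrt s-1)^{-2}$, while $\lambda_1(\Gamma)\ge s^K$. Their difference therefore tends to infinity. ∎
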